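# Realization of boundary controls for planar steady Navier-Stokes flows by passive bypass grafts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boundary control models of a bypass replace the graft with a velocity profile prescribed on its junction with the host vessel. We ask which profiles an actual graft can deliver. We consider the two-dimensional steady Navier-Stokes equations with mixed Dirichlet-Neumann conditions and a straight junction. The grafts are rigid, lie in a given rectangle and are fed by a fixed inflow of flux $Q>0$; they may branch and contain obstacles. We prove that the flux is the only constraint: every state whose control belongs to $H^1_0$ and has flux $Q$ is a strong $H^1$ limit, in the host vessel, of steady flows through such grafts. The data need not be small, the state may be singular, and the control may draw fluid out of the vessel. We do not claim that the flows we construct are unique or stable.

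## 1 Introduction

The design of a bypass is a shape optimization problem. A cheaper model removes the graft from the computational domain and uses the velocity on the junction as a control. This model has been used alongside shape optimization in [14]. For small data, the existence of optimal controls under mixed boundary conditions is proved in [10], and Manzoni, Quarteroni and Salsa [17] derive optimality conditions and compute optimal junction profiles in two dimensions.

Once such a profile is known, is there a graft that produces it? The two problems seem quite different. A Dirichlet control can drag the fluid along the junction, or remove it at low pressure and return it at high pressure. A graft has only motionless walls, and its sole source of power is the stream passing through it.

We show that in the plane the two problems nevertheless have the same states, up to closure, once the net flux is fixed and grafts of arbitrary topology are allowed. In particular, an arbitrarily small supply can sustain a recirculation of fixed size through the junction.

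To our knowledge, this question has not been studied. The closest controllability results we know concern linearizations with respect to the shape: see [5] for an elliptic equation and [15] for flow problems. The production of prescribed profiles by wire gauzes is treated by a formal linearized theory in [7]. Our result concerns the nonlinear equations and is global in both the shape and the target.

Several ingredients come from earlier work. The replacement of a Brinkman medium by tiny obstacles is due to Allaire [1]; we adapt his argument to a variable coefficient. Recovering a scalar resistance from a prescribed field by integration along characteristics is familiar from conductivity problems [4]. We use channel estimates in the spirit of [2, 11], boundary layers of the type studied in [12], and the unique continuation argument of [8]. Finally, a slow viscous source creates suction on the adjacent wall, an effect known in electron hydrodynamics as negative nonlocal resistance [16]. We turn this suction into a pump, and use a cascade of such pumps to feed an array of nozzles.

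Section 2 states the result. Section 3 constructs exact flows in porous ducts, and Section 4 constructs chambers and pumps. Section 5 replaces the control by finitely many nozzles. In Section 6 we connect these parts and remove the porous medium.

## 2 Problem formulation

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. As in [17], its boundary is divided into $\Gamma_{in}$, $\Gamma_c$, $\Gamma_w$ and $\Gamma_{out}$, each a finite union of arcs. We assume that $\Gamma_c=(0,1)\times\{0\}$. Near $\overline{\Gamma_c}$, the domain coincides with the upper half-plane and the remaining boundary is wall.

Fix $\nu>0$ and $v_{in}\in H^{1/2}_{00}(\Gamma_{in})^2$. A *state* with control $u\in H^1_0(\Gamma_c)^2$ is any weak solution $v\in H^1(\Omega)^2$ of

$$
\begin{cases}
-\nu\Delta v+(v\cdot\nabla)v+\nabla p=0,\quad \operatorname{div}v=0&\text{in }\Omega,\\
v=v_{in}\text{ on }\Gamma_{in},\quad v=u\text{ on }\Gamma_c,\quad v=0&\text{on }\Gamma_w,\\
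p\,\mathbf n-\nu\,\partial_{\mathbf n}v=0&\text{on }\Gamma_{out}.
\end{cases}\tag{2.1}
$$

We write $\mathcal S_Q$ for the set of states whose control satisfies $\int_{\Gamma_c}u_2=Q$.

Let $G=(0,1)\times(-\ell,0)$, with $\overline G\cap\overline\Omega=\overline{\Gamma_c}$. On its lower side $\Gamma_0$ fix a supply profile $g\in H^{1/2}_{00}(\Gamma_0)^2$ with $Q=\int_{\Gamma_0}g_2>0$.

A *graft* is an open set $\mathcal G\subset G$ that contains all points of $G$ sufficiently close to $\Gamma_c\cup\Gamma_0$, and for which $\mathcal O=\Omega\cup\Gamma_c\cup\mathcal G$ is a connected Lipschitz domain. A *graft flow* is a weak solution of the unforced Navier-Stokes equations in $\mathcal O$ that satisfies the conditions of (2.1) on $\Gamma_{in}$ and $\Gamma_{out}$, equals $g$ on $\Gamma_0$, and vanishes on the rest of $\partial\mathcal O$. Let $\mathcal R$ be the set of restrictions to $\Omega$ of graft flows, over all grafts.

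For a domain $D$, set

$$e_D(v,\varphi)=\int_D\nabla v:\nabla\varphi,\qquad c_D(v,w,\varphi)=\int_D(v\cdot\nabla)w\cdot\varphi ,$$

omitting the index when it is clear. Weak solutions are tested against the space $V(D)$ of all divergence-free $H^1$ fields vanishing on $\partial D\setminus\Gamma_{out}$, with norm $\|\nabla\cdot\|_{L^2}$. The pressure of a graft flow is therefore single valued.

**Theorem 2.1.** *Under the above assumptions, $\mathcal R$ is a dense subset of $\mathcal S_Q$ for the norm of $H^1(\Omega)^2$.*

**Corollary 2.2.** *Under the same assumptions:*

*(i) If $J(v)=\frac12\int_\Omega|\nabla\times v|^2$, or $J(v)=\frac12\int_\Omega|v-z_d|^2$ with $z_d\in L^2(\Omega)^2$, then $\inf_{\mathcal R}J=\inf_{\mathcal S_Q}J$.*

*(ii) If $v_{in}=0$, there are $Q_0,m_0>0$, independent of $g$, such that whenever $0<Q\le Q_0$ some graft flow has backflow $\int_{\Gamma_c}\max(-v_2,0)\ge m_0$.*

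*Proof.* Part (i) follows by continuity. For (ii), take $u=u^0+Qu^1$, where $u^0$ is small, has zero flux and has a nonzero normal component, while $u^1$ has unit flux. A state exists by [17, Theorem 3.3], and Theorem 2.1 applies. ∎

The inclusion $\mathcal R\subset\mathcal S_Q$ is standard. The flux is conserved, and a graft flow is smooth near interior points of $\Gamma_c$. At the endpoints, $\mathcal O$ has no-slip corners of angle $3\pi/2$, where $v\in H^{s}$ for some $s>3/2$ by corner regularity for the Stokes system [6]. Hence the trace belongs to $H^1_0(\Gamma_c)^2$.

The rest of the paper proves density. Dividing $v$ by $\nu$ and $p$ by $\nu^2$, we take $\nu=1$. We write $\nabla^\perp=(\partial_2,-\partial_1)$, denote by $d$ the distance to the boundary, and use local regularity for the Stokes system [9] without comment.

## 3 Porous ducts and auxiliary results

A *porous flow* is a solution of

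$$-\Delta v+(v\cdot\nabla)v+\mu v+\nabla p=0,\qquad \operatorname{div}v=0,\tag{3.1}$$

with no-slip walls, where $\mu$ is smooth in the interior and $0\le\mu\le C/d$. This class is invariant under rigid motions, reflections and the scaling

$$(v,p,\mu)\mapsto\big(s^{-1}v,\ s^{-2}p,\ s^{-2}\mu\big)(x/s),\tag{3.2}$$

which preserves fluxes and divides $\|\nabla v\|_{L^2}$ by $s$.

We use two families of solutions with $\mu=0$. The first is the Poiseuille flow $P_q$ of flux $q$. Its stream function is $q\Theta(t)$, where $\Theta(t)=3t^2-2t^3$ and $t\in[0,1]$ is the normalized transversal coordinate. A *port* is an end of a straight channel near which $\mu=0$ and $v=P_q$ with $q\ne0$. The pressure is constant on a port.

The second is the Jeffery-Hamel flow in the wedge $|\theta|<\alpha<\pi/2$:

$$U_q=\frac{F(\theta)}r\,e_r,\qquad p_q=\frac{2F(\theta)+k_q}{r^2},$$

where $F''+4F+F^2+2k_q=0$, $F(\pm\alpha)=0$ and $\int F=q$. For small $|q|$, the implicit function theorem gives a solution with

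$$F=q\,\frac{\cos2\theta-\cos2\alpha}{D_\alpha}+O(q^2),\qquad k_q=q\,\frac{2\cos 2\alpha}{D_\alpha}+O(q^2),\tag{3.3}$$

in every $C^m$ norm, where $D_\alpha=\sin2\alpha-2\alpha\cos2\alpha>0$.

A *duct* is the image of $[0,1]^2$ under a smooth embedding, with coordinates $(s,t)$ and walls $t=0,1$. A smooth field $v=\nabla^\perp\psi$ is *regular* if it vanishes on the walls and $\partial_t\psi/(t(1-t))$ has no zero in the closed duct. Both families above are regular for small $q\neq0$.

For a regular field, $v/(t(1-t))$ is smooth and nonzero. Thus $\mathbf d=v/|v|$ extends smoothly to the walls and is tangent to them. A *cross-section* is an integral curve of $\mathbf d^\perp$ joining the two walls, and a *band* is the region between two cross-sections. By the Poincaré-Bendixson theorem, a band is foliated by cross-sections.

**Remark 3.1.** Let $z$ be a divergence-free $H^1$ field, continuous in the interior and zero on the walls. If $z\cdot v=0$ in a band, then $z=0$ there. Indeed, its stream function is constant along the cross-sections and along a wall.

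**Lemma 3.2.** *Let $v$ be regular in a band and let $\tilde p$ be smooth. Assume that $f=\Delta v-(v\cdot\nabla)v-\nabla\tilde p$ vanishes near both ends. For every $\lambda\ge\lambda_0=C\|f\|_{C^1}$ there is a porous flow $(v,p,\mu)$ with $\mu=0$ near the ends, $p=\tilde p$ near the upstream end, and $p=\tilde p-\lambda$ near the downstream end. If $\lambda>\lambda_0$, then $\mu>0$ in a smaller band.*

*Proof.* Label the cross-sections by a smooth function $\xi\in[0,1]$ increasing downstream, so that $\nabla\xi=|\nabla\xi|\mathbf d\ne0$. Solve $\mathbf d^\perp\cdot\nabla p_1=\mathbf d^\perp\cdot f$ along them, with $p_1=0$ on one wall. Then $f-\nabla p_1=h\,\mathbf d$, where $|h|\le C\|f\|_{C^1}$, and both $p_1$ and $h$ vanish near the ends.

Choose a smooth nondecreasing $\Lambda$, equal to $0$ near $0$ and to $1$ near $1$, with $\Lambda'\ge c>0$ on an interval containing $\xi(\operatorname{supp}h)$. Then

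$$p=\tilde p+p_1-\lambda\Lambda(\xi),\qquad \mu=\frac{h+\lambda\Lambda'(\xi)|\nabla\xi|}{|v|}$$

have the required properties. ∎

We call $\lambda_0$ the *threshold*. The constant $C$ is uniform under small $C^2$ perturbations of the geometry and of $\mathbf d$, provided that $f$ vanishes in fixed neighborhoods of the ends. We use the lemma in two ways.

*Joining.* Two Poiseuille or Jeffery-Hamel flows with the same flux $q\neq0$ can be joined through any duct that continues their walls. Choose coordinates in which both stream functions depend only on $t$, and interpolate with a cutoff in $s$. The result is regular. For a fixed duct, the threshold is $O(|q|)$ as $q\to0$.

*Capping.* Let $U$ be one of these flows, with small flux $q\neq0$, on a fixed rectangle or annular sector. Let $v$ be a Navier-Stokes flow there with the same flux, no-slip walls and $\|v-U\|_{C^3}\le c|q|$, where $c$ is small. Write $v-U=\nabla^\perp\phi$, with $\phi=0$ on the walls. For a cutoff $\chi(s)$, the field $U+\nabla^\perp(\chi\phi)$ is regular and has cross-sections close to those of $U$. We can therefore pass from $v$ near one end to exactly $U$ near the other. If the two pressures are normalized to agree at a point and interpolated by $\chi$, the threshold is at most $C\|v-U\|_{C^3}$.

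**Lemma 3.3.** *There are absolute constants $\epsilon_0,\gamma,C>0$ with the following property. Let $v$ be a Navier-Stokes flow of flux $q$ in $(0,L)\times(0,1)$, with no-slip walls and $L\ge5$. Let $E=\|\nabla(v-P_q)\|_{L^2}$ and assume $|q|+E\le\epsilon_0$. Then*

$$\|v-P_q\|_{C^3([k,k+1]\times[0,1])}\le CE\,e^{-\gamma\min(k,L-k)},\qquad 1\le k\le L-2,$$

*and the oscillation of $p$ on $[1,L-1]\times[0,1]$ is at most $C(E+|q|L)$.*

*Proof.* Write $v-P_q=\nabla^\perp\phi$, with $\phi=0$ on the walls. Let $E_k$ be the norm of $\nabla(v-P_q)$ on $k<x_1<L-k$. Test with $\nabla^\perp(\chi\phi)$, where $\chi$ is supported in $[k,L-k]$ and equals $1$ on $[k+1,L-k-1]$. The Poincaré and Sobolev inequalities give

$$E_{k+1}^2\le C(E_k^2-E_{k+1}^2)+C(|q|+E)E_k^2 .$$

If $C\epsilon_0\le1/2$, then $E_k$ decays geometrically. Local regularity gives the first claim, and integrating $\nabla p$ gives the second. ∎

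The next result is of the type proved in [8]. We include a planar proof covering the lower order terms that we need.

**Lemma 3.4.** *Let $z\in H^1_{loc}$ be divergence free in a connected open set. Assume that, on each relatively compact disc, $|\Delta z-\nabla p|\le M(|z|+|\nabla z|)$ for some $p$ and $M$. If $z$ vanishes on a nonempty open set, then $z\equiv0$.*

*Proof.* It suffices to show that if $z=0$ on a relatively compact disc $r<r_0$, then it vanishes on a larger one. Normalize $p=0$ on the disc. The functions $\zeta=z_1-iz_2$ and $f=p-i\,\nabla\times z$ belong to $H^1_{loc}$ and satisfy

$$|\bar\partial\zeta|\le|f|,\qquad|\bar\partial f|\le M(|\zeta|+|\nabla\zeta|).$$

Let $s=r-r_0$, $s_0=1/(4m)$ and $\rho=-s+ms^2$. For large $m$, on $0<s<s_0$ the function $\rho$ decreases, $|\nabla\rho|\le1$ and $\Delta\rho\ge m$. Let $\|\cdot\|$ be the $L^2$ norm with weight $e^{2\tau\rho}$, $\tau\ge1$. For $h\in H^1_0$ of this annulus, Carleman's inequality $\int\Delta\phi\,|h|^2e^{\phi}\le4\int|\bar\partial h|^2e^\phi$ gives

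$$\tau m\|h\|^2\le2\|\bar\partial h\|^2,\qquad \|\nabla h\|^2\le C\|\bar\partial h\|^2+C\tau^2\|h\|^2\le C(1+\tau/m)\|\bar\partial h\|^2 .$$

Apply these to $\chi f$ and $\chi\zeta$, where $\chi=1$ for $s\le s_0/2$ and $\chi=0$ near $s_0$. We obtain

$$\tau m\|\chi f\|^2\le CM^2(1+\tau/m)\|\chi f\|^2+C'\tau e^{2\tau\rho(s_0/2)},$$

with $C$ absolute and $C'$ independent of $\tau$. Fix $m^2>2CM^2$ and let $\tau\to\infty$. Then $f=0$ for $s<s_0/2$. There $\zeta$ is holomorphic, and hence zero. ∎

## 4 Chambers and pumps

We recall the Leray-Hopf existence argument [9, Chapter IX]. Let $D$ be a bounded Lipschitz domain with Dirichlet conditions on its whole boundary. Suppose that $a\in H^1(D)^2$ is divergence free and $|c(\varphi,\varphi,a)|\le\frac12\|\nabla\varphi\|_{L^2}^2$ on $V(D)$. Then there is a Navier-Stokes flow $a+w$, with $w\in V(D)$ and

$$\|\nabla w\|_{L^2}\le2\,\|e(a,\cdot)+c(a,a,\cdot)\|_{V(D)^*}.\tag{4.1}$$

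If $D$ is simply connected, then $\|\varphi/d\|_{L^2}\le4\|\nabla\varphi\|_{L^2}$ on $H^1_0(D)$ [3]. Thus any part of $a$ bounded by $1/(16d)$ contributes at most $\frac14\|\nabla\varphi\|^2_{L^2}$ to $|c(\varphi,\varphi,a)|$. A straight channel in which $a=P_q$ contributes nothing to the right side of (4.1), since test fields have zero flux through each of its sections.

For a channel $\{|x_1|<h/2,\ x_2\le0\}$ opening into $x_2>0$, we use the stream function

$$\Psi_h=\Theta\Big(\frac12+\frac{x_1}{h\,\varrho(x_2/h)}\Big).\tag{4.2}$$

Here $\Theta$ is extended by $0$ and $1$, and $\varrho$ is smooth and nondecreasing, with $\varrho(x)=1$ for $x\le0$ and $\varrho(x)=x$ for $x\ge2$. It gives a unit Poiseuille flow in the channel. In $x_2>0$ it satisfies $|\nabla^i\Psi_h|\le C(|x|+h)^{-i}$ for $i=1,2$, and it is independent of $h$ for $|x|>3h$.

**Lemma 4.1 (chambers).** *There is an absolute $q_*>0$ with the following property. Let $R$ be a rectangle, and prescribe fluxes $0<|q_j|\le q_*$ at finitely many boundary points $z_j$ other than corners. We may also prescribe an $H^{1/2}_{00}$ velocity on a side containing no $z_j$. If the total flux is zero, these data are attained by a porous flow in $R$ with arbitrarily short and thin channels attached at the $z_j$. Each channel ends in a port, and $\mu=0$ in $R$.*

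*Proof.* Attach perpendicular channels of fixed length $\ell_0$ and width $h\to0$. Choose a bounded $H^2$ stream function $\Psi$ for the data. Take it equal to a constant plus $\pm q_j\Psi_h$ in the $j$-th channel and in a fixed half-disc at $z_j$, and independent of $h$ elsewhere.

Let $\chi$ be a Hopf cutoff in $R$: it equals $1$ near $\partial R$, vanishes beyond distance $\kappa$ from $\partial R$, and satisfies $|\nabla\chi|\le\kappa/\operatorname{dist}(\cdot,\partial R)$. Extend it by $1$ to the channels and put $a=\nabla^\perp(\chi\Psi)$.

In the half-discs and channels, $|\chi\nabla\Psi|\le C_0q_*/d$ with $C_0$ absolute. Elsewhere, $\chi\nabla\Psi$ is small in $L^4$ when $\kappa$ is small. Also $|\Psi\nabla\chi|\le2\kappa\|\Psi\|_\infty/d$ for small $h$. Thus (4.1) applies for a suitable absolute $q_*\le\epsilon_0/2$ and a fixed small $\kappa$. Using Hardy's inequality for the convective term near the $z_j$, it gives $\|\nabla w\|_{L^2}\le C/h$.

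Rescale a channel to unit width by (3.2). Its deviation from $P_{q_j}$ has bounded Dirichlet integral, while its length $\ell_0/h$ tends to infinity. On some stretch of length $5$ the deviation therefore tends to zero. By Lemma 3.3 we can cap the channel there and discard the remainder. ∎

**Proposition 4.2 (pumps).** *There is $q_1>0$ such that, for each $q\in(0,q_1]$, there is $\sigma_0\in(0,q_*]$ with the following property. Given $\sigma\in(0,\sigma_0]$ and a square, one can fix four ports at the midpoints of its sides so that, for every $K>0$, some porous flow in a Lipschitz subdomain of the square satisfies:*

*(i) the left and right ports are an inlet and an outlet of flux $q$;*

*(ii) the top and bottom ports are an inlet and an outlet of flux $\sigma$;*

*(iii) the pressures at both outlets exceed the pressure at the top port by at least $K$.*

*Proof.* We choose $\alpha\in[3\pi/8,\pi/2)$, $q$, $h$ and $\sigma$ in this order, the last three small in terms of the preceding ones. Constants $C_0$ are independent of all four. At $r=1$, the flow $U_q$ has wall pressure $k_q<0$ and wall shear $S=|F'(\alpha)|>0$. By (3.3),

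$$S/|k_q|\to|\tan2\alpha|\quad\text{as }q\to0.\tag{4.3}$$

*Step 1. A wedge with a slot.* Let $A=\{1/8<r<8,\ |\theta|<\alpha\}$. At the wall point $r=1$, $\theta=\alpha$, attach a perpendicular slot of width $h$ and length $Lh$, with $L=\lceil\sigma^{-1/2}\rceil$. Call its mouth $\Sigma$, and extend $U_q$ by zero to the slot.

Using (4.2), choose a divergence-free field $b$, zero on the walls, that carries unit flux from the slot to the arc $r=8$. It is a Poiseuille flow in the slot, and

$$|b|+\|\nabla b\|_{L^2(A)}\le C_0/h,\qquad |b|\le C_0\ \text{ in }A\cap\{r>2\}.$$

The field $a=U_q+\sigma b$ satisfies $|a|\le1/(16d)$. For $\varphi\in H^1_0$, not necessarily divergence free,

$$e(U_q,\varphi)+c(U_q,U_q,\varphi)=\int_Ap_q\operatorname{div}\varphi+\int_\Sigma(\partial_{\mathbf n}U_q-p_q\mathbf n)\cdot\varphi ,\tag{4.4}$$

where $\mathbf n$ points out of $A$. If $h\le S$, then $|\partial_{\mathbf n}U_q-p_q\mathbf n+k_q\mathbf n|\le C_0S$ on $\Sigma$. For divergence-free $\varphi$ we have $\int_\Sigma\varphi\cdot\mathbf n=0$ and $\int_\Sigma|\varphi|\le C_0h\|\nabla\varphi\|_{L^2}$. The terms involving $\sigma b$ contribute $O_h(\sigma)$ to (4.1), uniformly in $L$. We obtain a flow $v=a+w$ with

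$$\|\nabla w\|_{L^2}\le C_0hS.\tag{4.5}$$

*Step 2. The pressure in the slot.* Let $\chi$ equal $1$ on $A\cap\{r<2\}$ and in the slot up to depth $h$. Let it decrease to zero across $2<r<4$, and between depths $h$ and $2h$. Then $\operatorname{div}(\chi b)=\eta_1-\eta_2$. Here $\eta_1\ge0$ is supported in the slot, $\eta_2$ is supported in $2\le r\le4$ and bounded by $C_0$, and both have integral $1$.

Normalize $p$ by $\int(p-p_q)\eta_2=0$ and test the equation with $\chi b$. We have $\|\nabla(\chi b)\|_{L^2}\le C_0/h$, $\int_\Sigma|b|=1$ and $\int_\Sigma b\cdot\mathbf n=-1$. Therefore (4.4) and (4.5) give

$$\Big|\int p\,\eta_1-k_q\Big|\le C_0S.$$

Apply Lemma 3.3 to the rescaled slot, where $E\le C_0h^2S$. Between depths $h$ and $(L-1)h$ the pressure oscillates by at most $C_0S+C_0\sigma L/h^2$, and $\sigma L\to0$. Thus $p\le k_q+C_1S$ there, with $C_1$ absolute.

Fix $\alpha$ so close to $\pi/2$ that $C_1|\tan2\alpha|<1/4$. By (4.3), for small $q$,

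$$p\le k_q/2<0\quad\text{in the middle of the slot.}\tag{4.6}$$

*Step 3. The three ends.* In the middle of the slot, the deviation from Poiseuille flow is $O_h(e^{-\gamma L/2})=o(\sigma)$. Cap the slot there. Join it upstream to $U_{-\sigma}$ in an infinite wedge of half-angle $\pi/8$ with the same axis as the slot. These operations change the pressure by $O_h(\sigma)$.

By (4.5) and local regularity, $v$ is arbitrarily close in $C^3$ to $U_{q+\sigma}$ on $2<r<4$, and to $U_q$ on $1/4<r<1/2$. Cap it in both regions. Discard the part $r<1/4$, whose place will be taken by the driving inlet, and continue $U_{q+\sigma}$ to infinity.

The pressure now has limits $p_-$ and $p_+$ at infinity in the suction wedge and the exit wedge. The limit $p_+$ is arbitrarily small, so (4.6) gives

$$p_+-p_-\ge|k_q|/4.$$

*Step 4. Scaling.* Apply (3.2) with $s\to0$, and truncate each wedge at unit distance from its apex. The pressures at the two cuts are $s^{-2}p_\pm+O(1)$.

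Place the device in a large fixed square, reflecting it if necessary. Join the top port to the suction wedge. Join the exit wedge to a fixed chamber that splits $q+\sigma\le q_*$ into $q$ and $\sigma$, and join that chamber to the right and bottom ports. These ducts can be chosen to converge smoothly as $s\to0$, so their thresholds stay bounded. Both outlet pressures then exceed the top pressure by at least $s^{-2}|k_q|/4-C$, which is larger than $K$ for small $s$.

Finally, join the left port to the driving inlet; the pressure drop in this duct is irrelevant. A fixed rescaling gives a square of any size. ∎

## 5 The junction with the host vessel

Let $\mathcal Y$ be the $1$-periodic domain formed by the half-plane $Y>0$ and the vertical legs $(j+I_i)\times(-\infty,0]$, $j\in\mathbb Z$, where $I_1=(\frac15,\frac25)$ and $I_2=(\frac35,\frac45)$. Let $H$ be the space of periodic divergence-free fields that vanish on the walls and have finite Dirichlet integral over a period.

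Let $\mu\ge0$ be smooth and periodic, with compact support in the open legs of each period. By the Lax-Milgram theorem in $H$, there are periodic solutions $W_1,W_2$ of

$$-\Delta W+\mu W+\nabla p=0,\qquad \operatorname{div}W=0,$$

such that $W_i$ has unit upward flux in leg $i$ and zero flux in the other leg. The proof of Lemma 3.3 shows that they converge exponentially to Poiseuille flow, or to zero, down the legs.

Testing with fields $(f(Y),0)$ shows that their mean horizontal velocity is independent of $Y>0$. By Fourier expansion, $W_i\to(\kappa_i,1)$ exponentially as $Y\to\infty$, with all derivatives, where

$$\kappa_i=m(W_i),\qquad m(\varphi)=\int_0^1\varphi_1(X,1)\,dX .$$

**Lemma 5.1.** *For every $\kappa_0\in\mathbb R$, one can choose $\mu$ so that $\kappa_0,\kappa_1,\kappa_2$ are distinct.*

*Proof.* Let $Z\in H$ satisfy $e(Z,\cdot)=m$. Then $Z\neq0$, and $Z$ is analytic in $\mathcal Y\cap\{Y<1\}$. It cannot vanish on an open subset of a leg, since this would imply $e(Z,Z)=m(Z)=0$.

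Let $W^s$ be any of $W_1$, $W_2$, $W_1-W_2$, computed with $\mu=s\beta$. Then

$$m(W^s)-m(W^0)=-s\int\beta\,W^s\cdot Z=-s\int\beta\,W^0\cdot Z+O(s^2).$$

The field $W^0$ is regular in a band deep in one of the legs. By Remark 3.1, $W^0\cdot Z\not\equiv0$ there. The convex cone of nonnegative test functions is not covered by three hyperplanes, so some $\beta\ge0$ makes all three integrals nonzero. Any sufficiently small $s>0$ will do. ∎

**Proposition 5.2.** *Let $v\in\mathcal S_Q$ and $\sigma_0,\delta>0$. There is a domain $K\subset G\cap\{x_2>-\ell/4\}$, formed by a strip along $\Gamma_c$ and finitely many vertical channels, and a porous flow $v'$ in $\Omega\cup\Gamma_c\cup K$, such that:*

*(i) $v'$ satisfies the conditions of (2.1) on $\Gamma_{in}\cup\Gamma_w\cup\Gamma_{out}$, and $\mu=0$ outside the channels;*

*(ii) the channels end in ports with upward fluxes $\sigma_j$, where $0<|\sigma_j|\le\sigma_0$ and $\sum\sigma_j=Q$;*

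*(iii) $\|v'-v\|_{H^1(\Omega)}<\delta$.*

*Proof.* The control $u$ is continuous, and $u_2(x_0)>0$ at some $x_0\in\Gamma_c$. Apply Lemma 5.1 with $\kappa_0=u_1(x_0)/u_2(x_0)$. For $\xi\in\mathbb R^2$ write

$$\xi=\rho_1(\xi)(\kappa_1,1)+\rho_2(\xi)(\kappa_2,1),\qquad W_\xi=\rho_1(\xi)W_1+\rho_2(\xi)W_2.$$

Fix a small disc $B$ centered at $x_0$ such that $\rho_1(u)\rho_2(u)\ne0$ on $\overline B\cap\Gamma_c$.

*Step 1. The linearized problem.* Set

$$\mathcal L(w,\varphi)=e_\Omega(w,\varphi)+c_\Omega(v,w,\varphi)+c_\Omega(w,v,\varphi).$$

This defines a Fredholm operator $V(\Omega)\to V(\Omega)^*$ of index zero. Let $k$ be the dimension of its kernel and $\Pi$ the $L^2(\Omega)$ projection onto that kernel.

Suppose that $z\in V(\Omega)$ satisfies $\mathcal L(w,z)=0$ for all $w\in V(\Omega)$ and for all divergence-free $w\in C_c^\infty(B)^2$. Extend $z$ and $v$ by zero to $\Omega\cup B$. Integration by parts gives, locally,

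$$-\Delta z-(\nabla z+\nabla z^T)v+\nabla p=0 .$$

Since $u\in H^1\subset W^{2/3,3}$, the state is of class $W^{1,3}$, hence bounded, near $B\cap\Gamma_c$. Lemma 3.4 gives $z=0$.

There are thus divergence-free $b_1,\dots,b_k\in C_c^\infty(B)^2$ such that the functionals $\mathcal L(b_i,\cdot)$ span a complement of the range. With $b^t=\sum t_ib_i$, the map

$$(w,t)\mapsto\big(\mathcal L(w+b^t,\cdot)|_{V(\Omega)},\ \Pi w\big)\tag{5.1}$$

is injective on $V(\Omega)\times\mathbb R^k$.

*Step 2. An approximate flow.* Let $\varepsilon=1/n$, $T=\log^2n$, $X=x_1/\varepsilon$ and $Y=T+x_2/\varepsilon$. Let $K_n$ consist of the strip $0<X<n$, $0<Y<T$, and the legs of the cells $j=1,\dots,n-2$, cut at $x_2=-\ell/4$. Put $\mu_n=\varepsilon^{-2}\mu(X,Y)$ and $V_n=V(\Omega\cup\Gamma_c\cup K_n)$. Below, $\lesssim$ allows constants and fixed powers of $T$. Note that $e^{-\gamma T}$ decays faster than any power of $\varepsilon$.

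Divide $\Gamma_c$ into equal intervals $J_1,\dots,J_{n-2}$. For $|t|\le1$ let

$$\xi_j=\varepsilon^{-1}\int_{J_j}(u+b^t),$$

and let $\xi_j=0$ for all other indices. If $J_j$ meets $B$, then $|\rho_i(\xi_j)|\ge c>0$ for large $n$ and small $t$. On the remaining $J_j$, the vector $\xi_j$ is independent of $t$, and we change its first component by $O(\varepsilon^2)$ so that $|\rho_i(\xi_j)|\ge\varepsilon^2$ for $i=1,2$.

Put $\delta_j=|\xi_j-\xi_{j-1}|+|\xi_{j+1}-\xi_j|$. Since $u\in H^1_0$ and $b^t$ has zero flux,

$$|\xi_j|\le C,\qquad\sum\delta_j^2\le C\varepsilon,\qquad\varepsilon\sum\xi_{j,2}=Q.\tag{5.2}$$

Moreover, the step function equal to $\xi_j$ on $j<X<j+1$ is within $C\varepsilon$ of $u+b^t$ in $L^2(\Gamma_c)$.

Let $\Psi_\xi$ be the stream function of $W_\xi$ vanishing at the origin, so that $\Psi_\xi(X+1,Y)=\Psi_\xi(X,Y)-\xi_2$. Choose a smooth partition of unity $\chi_j=\chi(X-j)$, where $\chi=1$ on $[\frac1{10},\frac9{10}]$ and $\operatorname{supp}\chi\subset[-\frac1{10},\frac{11}{10}]$. In $K_n$ define

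$$\psi^j=\varepsilon\Psi_{\xi_j}(X-j,Y)-\varepsilon\sum_{i<j}\xi_{i,2},\qquad a^t=\nabla^\perp\sum_j\chi_j\psi^j .$$

Then $\psi^j-\psi^{j-1}=\varepsilon\Psi_{\xi_j-\xi_{j-1}}(X-j,Y)$. Consequently $a^t$ vanishes on the walls, equals $W^j:=W_{\xi_j}(X,Y)$ in the legs of cell $j$, and satisfies

$$|a^t-W^j|+\varepsilon|\nabla(a^t-W^j)|\lesssim\delta_j\quad\text{on }\operatorname{supp}\chi_j.\tag{5.3}$$

By (5.2) and (5.3), the trace of $a^t-u-b^t$ on $\Gamma_c$ has zero flux, $L^2$ norm $\lesssim\varepsilon$ and $H^1_0$ norm $\lesssim1$. By interpolation, its $H^{1/2}_{00}$ norm is $\lesssim\varepsilon^{1/2}$. A bounded linear divergence-free lifting therefore extends $a^t$ to $\Omega$ as

$$a^t=v+b^t+r^t,\qquad\|r^t\|_{H^1(\Omega)}\lesssim\varepsilon^{1/2},\qquad r^t=0\text{ on }\partial\Omega\setminus\Gamma_c.$$

*Step 3. The error.* Let $w,\varphi\in V_n$ have norm at most $1$, and let $y=a^t+w$. We claim that

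$$
\begin{aligned}
e(y,\varphi)+c(y,y,\varphi)+\int\mu_ny\cdot\varphi
={}&e_{K_n}(w,\varphi)+\int\mu_nw\cdot\varphi+\mathcal L(w+b^t,\varphi)\\
&+c_\Omega(w+b^t,w+b^t,\varphi)+o(1),
\end{aligned}\tag{5.4}
$$

uniformly in $w,t,\varphi$. The terms containing $r^t$ tend to zero, and three other terms remain.

The first is $e_\Omega(v,\varphi)+c_\Omega(v,v,\varphi)$. Since $\|\varphi\|_{L^2(\Gamma_c)}\lesssim\varepsilon^{1/2}$, every weak limit in $\Omega$ of a bounded sequence $\varphi_n\in V_n$ belongs to $V(\Omega)$. This fixed functional vanishes on $V(\Omega)$, so its norm on $V_n$ tends to zero.

The second is $e_{K_n}(a^t,\varphi)+\int\mu_na^t\cdot\varphi$. In $K_n$ write $\varphi=\nabla^\perp\phi$, with $\phi=0$ on the connected set $\partial K_n\setminus\Gamma_c$, and let $\varphi_j=\nabla^\perp(\chi_j\phi)$. Poincaré's inequality gives $\sum\|\nabla\varphi_j\|_{L^2}^2\lesssim1$. By (5.2) and (5.3), replacing $a^t$ by $W^j$ in the pairing with $\varphi_j$ produces a total error $\lesssim\varepsilon^{1/2}$. By the cell equation, we may then multiply $\chi_j\phi$ by a cutoff that vanishes for $Y\le T/2$ and equals $1$ near $Y=T$. On the remaining region $\nabla W^j$ is smaller than any power of $\varepsilon$.

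The third is $c_{K_n}(y,y,\varphi)$. Divide the strip into its $n$ columns and the legs into blocks of diameter comparable to $\varepsilon$. On each piece $D$, fields vanishing on the walls satisfy

$$|c_D(y,y',\varphi)|\lesssim\varepsilon\|\nabla y\|_{L^2(D)}\|\nabla y'\|_{L^2(D)}\|\nabla\varphi\|_{L^2(D)},$$

and $\|\nabla a^t\|_{L^2(D)}\lesssim1$. Thus the terms containing $w$ sum to $\lesssim\varepsilon$. Poiseuille flow has no convective acceleration, so $c_D(a^t,a^t,\varphi)$ carries an additional factor that decays exponentially down each leg. These terms sum to $\lesssim\varepsilon\sqrt n=\varepsilon^{1/2}$. This proves (5.4).

*Step 4. An exact flow.* Let $\Lambda_n(w,t)$ be the linear part of the right side of (5.4), together with $\Pi w$. It is a Fredholm operator of index zero on $V_n\times\mathbb R^k$. We show that it has uniformly bounded inverse for large $n$.

Otherwise there are unit vectors $(w_n,t_n)$ with $\Lambda_n(w_n,t_n)\to0$. Testing with fields in $V(\Omega)$, extended by zero, and using (5.1), we get $t_n\to0$ and $w_n\rightharpoonup0$ in $H^1(\Omega)$. Then $w_n\to0$ in $L^4(\Omega)$, and testing with $w_n$ gives $\|\nabla w_n\|_{L^2}\to0$, a contradiction.

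The remainder in (5.4) is a polynomial of degree at most two in $(w,t)$, so its derivative also tends to zero uniformly. The contraction principle gives $(w,t)\to0$ for which $y$ is an exact porous flow. In particular $y\to v$ in $H^1(\Omega)$.

Each leg has a flux $\sigma$ with $\varepsilon^3\le|\sigma|\le C\varepsilon$. Rescale its lower half, where $\mu_n=0$, to unit width. Lemma 3.3 applies with $E\le C\varepsilon$ and $L\ge c/\varepsilon$. In the middle, the deviation from Poiseuille flow is $O(e^{-c'/\varepsilon})=o(|\sigma|)$. We cap every leg there and take $n$ large. ∎

## 6 Construction of the graft

**Proposition 6.1.** *Let $v\in\mathcal S_Q$ and $\delta>0$. There is a graft and a porous flow $v'$ in $\mathcal O$, with the boundary conditions of a graft flow, such that $\|v'-v\|_{H^1(\Omega)}<\delta$. The coefficient $\mu$ vanishes near $\overline\Omega\cup\overline{\Gamma_0}$ and is positive in some band.*

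*Proof.* Choose an integer $M$ with $q=Q/M\le\min(q_1,q_*)$, and take $\sigma_0$ from Proposition 4.2. Proposition 5.2 provides ports with upward fluxes $\sigma_1,\dots,\sigma_N$. Below them, place the following parts in $G$.

1. A row of $N$ pumps with fluxes $q$ and $|\sigma_j|$. Pump $j$ is reflected vertically if $\sigma_j>0$. We call its inlet of flux $|\sigma_j|$ the suction port.
2. A middle chamber. Its upper side has $N$ ports with upward fluxes $\sigma_j$ and, to their right, an inlet of flux $q$. Its lower side has $M-1$ inlets of flux $q$.
3. A supply chamber along $\Gamma_0$, with datum $g$ and $M$ outlets of flux $q$ on its upper side.

Join the $j$-th port of the junction vertically to pump $j$, and pump $j$ to the middle chamber. Lead the leftmost supply outlet around the left of the middle chamber, through the pumps from left to right, and into the remaining upper inlet. Join the other supply outlets directly to the middle chamber. These ducts can be chosen disjoint.

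Their geometry does not depend on the values of $K$ used in the pumps. Normalize the pressure in the middle chamber arbitrarily. Let $K_0$ exceed all thresholds, and the absolute values of all port pressures of the junction and of that chamber.

We choose the pumps in the order $N,N-1,\dots,1$. Normalize the pressure of pump $j$ to be $-2K_0$ at its suction port. By Proposition 4.2, we can make both its outlet pressures larger than $2K_0$. If $j<N$, we also make them exceed the pressure at the left port of pump $j+1$ by more than $K_0$. Finally, add a large constant to the pressure in the supply chamber.

Along every connecting duct, the required pressure drop in the direction of flow now exceeds the threshold. Lemma 3.2 realizes that drop exactly, with $\mu>0$ in a band. Velocities and pressures agree at all ports, so the parts form a single porous flow. ∎

It remains to replace $\mu$ by obstacles. Write $V=V(\mathcal O)$. Let $\mu_t\in C_c^\infty(\mathcal O)$ be nonnegative and affine in a parameter $t$ ranging over a closed ball of $\mathbb R^k$, with $\{\mu_t>0\}$ independent of $t$. In a square grid of mesh $\eta=1/n$, consider the centers $x_j$ with $\mu_t(x_j)>0$. Remove the closed discs with these centers and radii

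$$a_j=\eta e^{-L_j},\qquad L_j=\frac{4\pi}{\eta^2\mu_t(x_j)}.\tag{6.1}$$

Fix a divergence-free $v_0\in H^1(\mathcal O)^2$, smooth in the interior. For $F\in V^*$, let $T_tF$ be the solution $y\in v_0+V$ of

$$e(y,\varphi)+\int\mu_ty\cdot\varphi=-\langle F,\varphi\rangle\qquad\forall\varphi\in V.$$

Let $T_{n,t}F$ be the Stokes solution with the same data in the perforated domain, with no slip on the discs, extended by zero. For fixed $n$ it is continuous in $(F,t)$, as one sees by transporting stream functions under diffeomorphisms supported near the discs.

**Lemma 6.2.** *The maps $T_{n,t}$ are uniformly bounded on bounded sets. If $F_n\to F$ in $V^*$ and $t_n\to t$, then $T_{n,t_n}F_n\rightharpoonup T_tF$ in $H^1(\mathcal O)$.*

*Proof.* We follow the method of [1]. Let $\varphi$ be divergence free and smooth near $\operatorname{supp}\mu_t$. Let $l_j$ be the affine function with $l_j(x_j)=0$ and $\nabla^\perp l_j=\varphi(x_j)$. For $r=|x-x_j|\ge a_j$ put

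$$\omega_j=\frac1{L_j}\nabla^\perp\Big[\chi(r/\eta)\Big(\log\frac r\eta-\frac12+\frac{a_j^2}{2r^2}\Big)l_j\Big],$$

where $\chi=1$ on $[0,\frac14]$ and $\chi=0$ on $[\frac12,\infty)$. This field equals $-\varphi(x_j)$ on $r=a_j$, and we extend it by that value. We have $\|\nabla\omega_j\|_{L^2}^2\le C/L_j\le C\eta^2$, so $\sum\omega_j\rightharpoonup0$ in $H^1$.

The remaining value $\varphi-\varphi(x_j)$ on each disc is removed by cutting off its stream function in $r<2a_j$. These corrections tend to zero in $H^1$. We obtain divergence-free fields $\varphi_n\rightharpoonup\varphi$ that vanish on the discs. Taking $\varphi=v_0$ gives bounded liftings, and hence the uniform bound.

The field $\omega_j$ solves the Stokes system in $a_j<r<\eta/4$. Thus, for divergence-free $y$ vanishing on the disc, $e(\omega_j,y)=\int f_j\cdot y$, where $f_j$ is supported in $\eta/4\le r\le\eta/2$ and

$$|f_j|\le\frac C{\eta^2L_j}\le C,\qquad\int f_j=\frac{4\pi}{L_j}\varphi(x_j)=\eta^2\mu_t(x_j)\varphi(x_j).$$

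The integral balances the force of the logarithmic Stokeslet in $\omega_j$. If $y_n=T_{n,t_n}F_n\rightharpoonup y$ along a subsequence, Poincaré's inequality on the grid squares yields

$$e(y_n,\varphi_n)\to e(y,\varphi)+\int\mu_ty\cdot\varphi.$$

The fields of $V$ that are smooth near $\operatorname{supp}\mu_t$ are dense in $V$, so $y=T_tF$. ∎

*Proof of Theorem 2.1.* Let $(v_0,\mu)$ be a porous flow given by Proposition 6.1. It suffices to approximate $v_0$ in $H^1(\Omega)$ by graft flows.

*Step 1. An augmented system.* The linearization of (3.1) at $v_0$ is a Fredholm operator $V\to V^*$ of index zero; the term containing $\mu$ is bounded by Hardy's inequality. Identify its kernel with $\mathbb R^k$, and let $\Pi$ be the $L^2$ projection onto it.

Let $\mathcal B$ be an open band where $\mu>0$. If an element $z$ of the adjoint kernel satisfies $\int\beta\,v_0\cdot z=0$ for all $\beta\in C_c^\infty(\mathcal B)$, then $z=0$ in $\mathcal B$ by Remark 3.1. Lemma 3.4 then gives $z\equiv0$.

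We can therefore choose $\beta_1,\dots,\beta_k\in C_c^\infty(\mathcal B)$ so that the functionals $\beta_iv_0$ span a complement of the range. Put $\mu_t=\mu+\sum t_i\beta_i$. The system

$$e(y,\varphi)+c(y,y,\varphi)+\int\mu_ty\cdot\varphi=0\quad\forall\varphi\in V,\qquad\Pi(y-v_0)=0\tag{6.2}$$

for $(y,t)\in(v_0+V)\times\mathbb R^k$ has invertible derivative at its solution $(v_0,0)$.

Cutting $\mu$ off in a thin neighborhood of $\partial\mathcal O$ changes the bilinear form by an arbitrarily small amount, by the Hardy and Sobolev inequalities. The solution and the invertibility persist. After renaming, we may assume that $\mu\in C_c^\infty(\mathcal O)$ and that $\mu>0$ on the supports of the $\beta_i$. Lemma 6.2 then applies for small $t$.

*Step 2. Persistence in the perforated domains.* On a neighborhood of $(F_0,0)$ in $V^*\times\mathbb R^k$, where $F_0=c(v_0,v_0,\cdot)$, define

$$\mathcal K(F,t)=\big(c(y,y,\cdot),\ t-\Pi(y-v_0)\big),\qquad y=T_tF .$$

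Define $\mathcal K_n$ in the same way, using $T_{n,t}$. The map $y\mapsto c(y,y,\cdot)$ takes weakly convergent sequences in $H^1$ to strongly convergent sequences in $V^*$. Indeed, $(y\cdot\nabla)y$ converges weakly in $L^{4/3}$, which embeds compactly in $V^*$.

By Lemma 6.2, the images of a bounded set under all these maps lie in one compact set. Moreover, $\mathcal K_n(x_n)\to\mathcal K(x)$ whenever $x_n\to x$.

By Step 1, $(F_0,0)$ is an isolated fixed point of $\mathcal K$ with Leray-Schauder index $\pm1$. Take any small ball centered there. For large $n$, the linear homotopy from $\mathcal K$ to $\mathcal K_n$ has no fixed point on its boundary, since a subsequence of such points would converge to a fixed point of $\mathcal K$. Hence $\mathcal K_n$ has fixed points $(F_n,t_n)\to(F_0,0)$.

The fields $y_n=T_{n,t_n}F_n$ solve the Navier-Stokes equations, with no porous term, in the perforated domains. They are graft flows, and $y_n\rightharpoonup v_0$ in $H^1(\mathcal O)$.

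*Step 3. Strong convergence in the host.* There are no discs and no porous medium in $\Omega$ or in a fixed strip below $\Gamma_c$. In that strip $y_n-v_0$ has zero flux. It thus equals $\nabla^\perp\phi_n$, where $\phi_n=0$ on both side walls and $\phi_n\to0$ in $H^1$.

Let $\chi(x_2)\geq0$ equal $1$ near $\Gamma_c$ and vanish near the bottom of the strip. Define $\varphi_n=y_n-v_0$ in $\Omega$, $\varphi_n=\nabla^\perp(\chi\phi_n)$ in the strip, and $\varphi_n=0$ elsewhere. This field is admissible for both problems, so

$$e(y_n-v_0,\varphi_n)=-\langle F_n-F_0,\varphi_n\rangle\to0 .$$

The terms containing derivatives of $\chi$ tend to zero. Hence $\|\nabla(y_n-v_0)\|_{L^2(\Omega)}\to0$. ∎

## Conclusions

For planar steady flows and a straight junction, the states produced by rigid grafts with a given supply flux $Q>0$ are dense among those produced by $H^1_0$ boundary controls of the same flux. Without the penalization of the control, the two design problems therefore have the same infimum for the vorticity and tracking functionals.

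The grafts we construct are multiply connected, and we give no bound on the number of obstacles or on the supply pressure. The induced controls converge in $H^{1/2}_{00}(\Gamma_c)$; we have not proved convergence in $H^1_0(\Gamma_c)$. Uniqueness of the graft flow is not asserted, and it can fail in general with this outflow condition [13]. Grafts consisting of a single unobstructed tube, and the three-dimensional problem, remain open.
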